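# The blackout threshold of Hebbian associative memory for arbitrary neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark found that Hebbian networks retrieve patterns transiently above capacity, and asked whether additional mechanisms can stabilize this retrieval. We call retrieval stable when the retrieved state does not depend on the noise in the cue, and we determine exactly when it is possible. We fix the Hebbian weights for $\alpha N^n$ random patterns with bounded or Gaussian components, removing self-interactions when $n\ge2$. Each neuron may apply any smooth Lipschitz rule to its input history and to a cue corrupted by Gaussian noise. The number of steps is arbitrary but is held fixed as $N\to\infty$. We compute the largest stable overlap at every load and cue quality. It is zero above an explicit load $\alpha_n^*$, whatever the neurons do. Below this load, an explicit circuit converges from accurate cues to a cue-independent state with positive overlap. For pairwise weights, $\alpha_1^*\approx1.0725$ for binary patterns and $\alpha_1^*=0$ for Gaussian patterns. Transient retrieval, in contrast, improves on the cue at every load.

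## I. Introduction

An attractor memory does two things with a corrupted cue. It moves the state toward the stored pattern, and it discards the particular corruption, so that different cues end in the same state. The Hopfield model [1] is predicted to lose its retrieval attractors at about $0.138N$ patterns [2]. Dense models with $(n+1)$-way interactions [3] have a similar "blackout" at loads of order $N^n$.

Using dynamical mean-field theory (DMFT), Clark [4] found that the first function survives the blackout: above capacity, the overlap with the pattern still rises before it decays. He asked whether other mechanisms could stabilize this transient. There are many candidates, including adaptation, non-monotonic responses [5,6] and fast synaptic plasticity [7]. Studying them one at a time cannot tell us whether the blackout is a defect of a particular neuron model or a limit set by the Hebbian weights.

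We treat all smooth single-neuron rules at once, in the regime of DMFT, where $N\to\infty$ before the number of steps grows. Our main theorem gives the exact largest overlap that can be retrieved independently of the cue noise. It vanishes above the load

$$
\alpha_1^*=\sup_{s>0}\frac{(1+s)\,[(1+s)q(s)-s]}{s},\qquad
\alpha_n^*=\sup_{s>0}\frac{q(s)^n}{n!\,s}\quad(n\ge2),
\tag{1}
$$

and is positive below it for accurate cues. Here $1-q(s)$ is the least mean-square error for estimating one pattern component in Gaussian noise at signal-to-noise ratio (SNR) $s$. The formula for $n\ge 2$ refers to weights without self-interactions.

For binary patterns and pairwise weights, better neurons can therefore postpone the blackout to more than one pattern per neuron, but no neuron model in our class removes it. Above $\alpha_n^*$, an output that carries the memory must also carry noise from the trial that evoked it.

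The main difficulty is the upper bound. A circuit may use its cue for as long as it likes and erase it only at the end. Existing optimality bounds for iterative algorithms [8–10] measure what can be done with a cue, and do not see the cost of erasing it. We run two trials on the same weights and show that the signal they share must sustain itself without the cue. Earlier work is reviewed in the Discussion.

## II. Circuits with Hebbian weights

### A. Patterns, weights and cues

For $u,v\in\mathbb R^N$, write $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $|u|^2=\langle u,u\rangle$. There are $P=\lfloor\alpha N^n\rfloor$ patterns, with $\alpha>0$. Their components $\xi_i^\mu$ are i.i.d. with mean zero and variance one, and are either bounded or Gaussian. The weights are

$$
J_{ij_1\cdots j_n}=N^{-n}\sum_{\mu=1}^P\xi_i^\mu\xi_{j_1}^\mu\cdots\xi_{j_n}^\mu .
$$

For $n\ge2$ we set entries with a repeated index to zero. This is the remedy proposed in [4] for a divergence at odd $n$, and it lets us treat every $n$. We write $J(u_1,\dots,u_n)\in\mathbb R^N$ for contraction over the last $n$ indices, and $J[\phi]=J(\phi,\dots,\phi)$.

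The target is $\xi=\xi^1$. The cue is $c=\sqrt\gamma\,\xi+z$, where $z$ is standard Gaussian and $0<\gamma<\infty$.

### B. Neurons

A **circuit** with $T$ steps is an iteration

$$
\phi_i(t)=F_t\big(c_i,\omega_i,h_i(1),\dots,h_i(t-1)\big),\qquad h(t)=J[\phi(t)],
\tag{2}
$$

with readout $r=\phi(T+1)$. The $\omega_i$ are independent standard Gaussian vectors of fixed dimension. Some of their coordinates are frozen cell parameters, and the others are noise redrawn on each trial. The $F_t$ have bounded continuous derivatives of orders one to three. They may be tuned to $\alpha$, $\gamma$ and the pattern law, but neither they nor $T$ depend on $N$. We assume no monotonicity and no energy function.

The operator norm of $J$ is bounded with high probability (see the appendices), so small errors in (2) stay small over finitely many steps. Our upper bounds therefore extend to dynamics whose readout circuits can approximate in $|\cdot|$. Examples are:

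- Continuous-time rate dynamics with a bounded Lipschitz nonlinearity, by mollification and Euler's method. This includes the pairwise model of [4].
- Additive fast Hebbian plasticity. It contributes terms $\langle\phi(u),\phi(t)\rangle\phi_i(u)$, whose coefficients converge to constants.
- For $n=1$, weights that are a fixed continuous function of the matrix $J$, by polynomial approximation. This includes the "dreaming" couplings [11,12].

### C. Transient and stable retrieval

Run a circuit twice with the same patterns and cell parameters, and with independent cue and trial noise. Let $r,r'$ be the two readouts. When $\lim|r|>0$, define the normalized overlap and the trial-to-trial variability by

$$
\bar m=\lim_{N\to\infty}\frac{\langle\xi,r\rangle}{|r|},\qquad
V=\lim_{N\to\infty}\frac{|r-r'|^2}{2|r|^2}.
$$

These limits exist in probability by Proposition 1 below. The optimal transient and stable overlaps are

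$$
\bar m_{\rm tr}=\sup\bar m,\qquad
\bar m_{\rm st}=\lim_{\delta\downarrow0}\ \sup\{\bar m:V\le\delta\},
$$

with suprema over all circuits of all lengths. As a function of cue quality, $\bar m_{\rm tr}$ is the upper envelope of the transient-recovery curves, in the sense of [4], of all circuits.

Persistence in time would not be a useful definition of stability here, because a neuron with memory can latch any transient value. Small $V$ is what a basin of attraction provides and a latch does not. If a network draws together all states within distance $d$ of $\xi$, at a rate independent of $N$ and with nonvanishing activity, then $V\to0$ for the initial condition $c/\sqrt\gamma$ whenever $\gamma>d^{-2}$.

## III. Dynamical mean-field theory

### A. Single-site process

Let $(\xi,c,\omega)$ now denote the variables of one neuron. Define scalar variables recursively by $\phi_t=F_t(c,\omega,h_1,\dots,h_{t-1})$ and

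$$
y_t=\mu_t\xi+\eta_t,\qquad
\mathbb E\,\eta_t\eta_u=n!\,\alpha\,C_{tu}^n,\qquad
C_{tu}=\mathbb E\,\phi_t\phi_u .
$$

The process $\eta$ is centered Gaussian and independent of $(\xi,c,\omega)$. Regard $\phi_t$ as a function of $(c,\omega,y_1,\dots,y_{t-1})$, and put $B_{tu}=\mathbb E[\partial\phi_t/\partial y_u]$. For $n=1$, the recursion is closed by

$$
\mu_t=\mathbb E\,\xi\phi_t-\sum_{u<t}B_{tu}\mu_u,\qquad
h_t=y_t+\alpha\phi_t+\sum_{u<t}B_{tu}(y_u+\alpha\phi_u).
\tag{3}
$$

For $n\ge2$, it is closed by

$$
\mu_t=(\mathbb E\,\xi\phi_t)^n,\qquad
h_t=y_t+n\,n!\,\alpha\sum_{u<t}B_{tu}C_{tu}^{n-1}\phi_u .
\tag{4}
$$

**Proposition 1.** *For every circuit, the empirical law of $(\xi_i,c_i,\omega_i,h_i(1),\dots,h_i(T))$ converges in probability, in the Wasserstein-2 metric, to the law of the single-site process. This remains true if the $F_t$ also take $\xi_i$ as an argument.*

The proof is in Appendices A and B. The coefficients in (3) and (4) are deterministic, so a neuron can compute $y_1,\dots,y_t$ from $h_1,\dots,h_t$ and conversely. We may therefore specify circuits in terms of $y$.

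### B. Two trials

Two trials together form one system covered by Proposition 1. By induction, the coefficients $B$ between different trials vanish. Each trial therefore has the single-site law above, and the two are coupled by

$$
\mathbb E\,\eta_t\eta'_u=n!\,\alpha\,Q_{tu}^n,\qquad Q_{tu}=\mathbb E\,\phi_t\phi'_u .
\tag{5}
$$

The matrix $Q$ is symmetric and satisfies $0\preceq Q\preceq C$. To see this, suppose it holds before time $t$. The cross-covariance in (5) is then positive semidefinite by Schur's product theorem. Its difference from the covariance of $\eta$ is half the covariance of $\eta-\eta'$. Hence $\eta$ and $\eta'$ are a common Gaussian vector plus i.i.d. private ones. The two trials are thus conditionally i.i.d. through $\phi_t$, which proves the claim at time $t$.

### C. Scalar order parameters

Let $Y=\sqrt s\,\xi+Z$ with $Z$ standard normal, and set $q(s)=\mathbb E\,(\mathbb E[\xi\mid Y])^2$. We use the following standard facts [13]:

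$$
q(0)=0,\qquad q(\infty)=1,\qquad
q'(s)=\mathbb E\operatorname{Var}(\xi\mid Y)^2>0,\qquad
\partial_Y\mathbb E[\xi\mid Y]=\sqrt s\operatorname{Var}(\xi\mid Y).
$$

Observations with independent Gaussian noises combine by adding their SNRs. Define

$$
f_{s,\gamma}=
\begin{cases}
\mathbb E[\xi-\sqrt sZ\mid c,Y]=(1+s)\mathbb E[\xi\mid c,Y]-\sqrt s\,Y,&n=1,\\
\mathbb E[\xi\mid c,Y],&n\ge2,
\end{cases}
$$

and $\Psi_\gamma(s)=(\mathbb Ef_{s,\gamma}^2)^n/(n!\,\alpha)$. The value $\gamma=0$ means that the cue is absent. Expanding the square gives

$$
\Psi_\gamma(s)=
\begin{cases}
(1+s)\,[(1+s)q(s+\gamma)-s]/\alpha,&n=1,\\
q(s+\gamma)^n/(n!\,\alpha),&n\ge2.
\end{cases}
$$

This function is strictly increasing in $\gamma$ and nondecreasing in $s$. For $n=1$, the latter follows from

$$
\alpha\Psi_\gamma'(s)=\mathbb E\big[(1+s)\operatorname{Var}(\xi\mid c,Y)-1\big]^2 .
\tag{6}
$$

Equation (1) reads $\alpha_n^*=\sup_{s>0}\alpha\Psi_0(s)/s$. This is finite because $q(s)\le\min(1,s\,\mathbb E\xi^4)$.

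## IV. Results

### A. Main theorem

Set $s_0=0$ and $s_{t+1}=\Psi_\gamma(s_t)$. The sequence increases to a limit $s_\infty\in(0,\infty]$. If $s_\infty<\infty$, let

$$
s_\circ=\max\{s\in[0,s_\infty]:\Psi_0(s)\ge s\}.
$$

Otherwise let $s_\circ=\infty$. Thus $s_\infty$ is the SNR that can be built up with the cue, and $s_\circ$ is the part that sustains itself once the cue is removed.

**Theorem.** *In the setting of Sec. II, the following hold for every $n\ge1$.*

*(a) For all $\alpha>0$ and $0<\gamma<\infty$, we have $\bar m_{\rm st}=\sqrt{q(s_\circ)}$.*

*(b) If $s_\circ>0$, a single circuit, run indefinitely, attains this value. Its readouts $r(t)$ have normalized overlap tending to $\sqrt{q(s_\circ)}$, and two trials satisfy*

$$
\lim_{t,t'\to\infty}\ \lim_{N\to\infty}|r(t)-r'(t')|=0 .
$$

*(c) If $\alpha>\alpha_n^*$, then $\bar m_{\rm st}=0$ for every $\gamma$. If $\alpha<\alpha_n^*$, then $\bar m_{\rm st}>0$ for all sufficiently large $\gamma$.*

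By the triangle inequality, (b) also says that each trial converges in time. Part (c) is uniform over circuits. Given $\alpha>\alpha_n^*$, $\gamma$ and $\epsilon>0$, there is one $\delta>0$ such that $\bar m\ge\epsilon$ forces $V\ge\delta$, for every neuron model and every $T$.

We first bound the total SNR available to a neuron (Sec. IV B). We then bound the part shared by two trials (Secs. IV C and D) and show that this bound is attained (Sec. IV E). Part (c) is proved in Sec. IV F.

### B. Transient-recovery curves

The next proposition adapts the optimality method of [8–10] to Hebbian weights.

**Proposition 2.** *The largest $\bar m$ among circuits with $T$ steps is $\sqrt{q(s_T+\gamma)}$. Hence $\bar m_{\rm tr}=\sqrt{q(s_\infty+\gamma)}$. At every load this exceeds the value $\sqrt{q(\gamma)}$ available from the cue alone.*

*Proof.* Define the SNR of $(y_1,\dots,y_t)$ as the least $\sigma$ such that $(v\cdot\mu)^2\le\sigma\operatorname{Var}(v\cdot\eta)$ for all $v\in\mathbb R^t$. We show by induction that $\sigma\le s_t$.

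Since $\sigma$ is finite, there is a standard normal $Z$, linear in $\eta_1,\dots,\eta_t$, with $\mu_u=\sqrt\sigma\,\mathbb E\eta_uZ$ for $u\le t$. (If $\sigma=0$, take an independent $Z$.) Put $Y=\sqrt\sigma\,\xi+Z$, which is linear in $y$ when $\sigma>0$. The residuals $y_u-(\mathbb E\eta_uZ)Y$ are independent of $(\xi,Z,c,\omega)$. So the neuron's information about $(\xi,\sqrt\sigma Z)$ is exactly that contained in $(c,Y)$, and any readout has $\bar m\le\sqrt{q(\sigma+\gamma)}$.

Let $\ell=\xi-\sqrt\sigma Z$ for $n=1$, and $\ell=\xi$ for $n\ge2$. Gaussian integration by parts gives $\sum_{u'}B_{uu'}\mu_{u'}=\sqrt\sigma\,\mathbb EZ\phi_u$. Both (3) and (4) therefore become

$$
\mu_u=(\mathbb E\phi_u\ell)^n=(\mathbb E\phi_uf_{\sigma,\gamma})^n,\qquad u\le t+1 .
\tag{7}
$$

The Cauchy–Schwarz inequality in the $n$-th tensor power of $L^2$ gives, for $v\in\mathbb R^{t+1}$,

$$
(v\cdot\mu)^2\le(\mathbb Ef_{\sigma,\gamma}^2)^n\sum_{u,u'}v_uv_{u'}C_{uu'}^n=\Psi_\gamma(\sigma)\operatorname{Var}(v\cdot\eta).
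$$

Monotonicity of $\Psi_\gamma$ completes the induction.

For equality, suppose $Y_t=y_t/\sqrt{\operatorname{Var}\eta_t}$ has the form $\sqrt{s_t}\,\xi+Z_t$, and choose $\phi_{t+1}=f_{s_t,\gamma}(c,Y_t)$. At $t=0$ this uses only the cue. The same integration by parts gives $\mu_{t+1}=(\mathbb E\phi_{t+1}^2)^n$, so $Y_{t+1}$ has SNR $\Psi_\gamma(s_t)$. Finally, read out $\mathbb E[\xi\mid c,Y_T]$. For bounded or Gaussian patterns, these functions have the required bounded derivatives. ∎

### C. What two trials have in common

The following lemma says that a reproducible output can use only reproducible inputs. Its bound does not depend on the number of inputs, which will make the theorem uniform in $T$.

Consider finitely many channels $Y_j=a_j\xi+Z_j$ and $Y'_j=a_j\xi+Z'_j$. The Gaussian pairs $(Z_j,Z'_j)$ are independent of each other and of $\xi$. They have standard marginals and correlation $1-p_j\in[0,1]$. We call $p_j$ the *private fraction* of channel $j$. Put $D(f)=\frac12\mathbb E(f(Y)-f(Y'))^2$.

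**Lemma 3.** *Suppose $\sum a_j^2\le S$, $\sum b_j^2\le S$ and $\mathbb Ef(Y)^2=1$. For $0<\theta<1$, let $A=\{j:p_j\le\theta\}$ and $g=\mathbb E[f\mid Y_A]$. Then*

$$
\big|\mathbb E[(f-g)(\xi-b\cdot Z)]\big|\le\kappa\big(D(f)/\theta\big),
$$

*where $\kappa$ is nondecreasing, depends only on $S$ and $\mathbb E\xi^4$, and satisfies $\kappa(0+)=0$.*

*Proof.* Let $u=D(f)/\theta$ and $F(\xi)=\mathbb E[f\mid\xi,Y_A]$, suppressing the argument $Y_A$. Given $\xi$, expand $f$ in Hermite polynomials of $Z$. The term with multi-index $k$ contributes to $D(f)$ its squared norm times $1-\prod_j(1-p_j)^{k_j}$. This factor is nonnegative, and it exceeds $\theta$ if $k$ involves a channel outside $A$. Hence $\mathbb E(f-F)^2\le u$, and $f-F$ contributes at most $\sqrt{(1+S)u}$ to the quantity being bounded.

It remains to treat $F-g$. This variable is independent of the noises outside $A$ and is orthogonal to every function of $Y_A$. Substituting $Z_A=Y_A-a_A\xi$ gives

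$$
\mathbb E[(F-g)(\xi-b\cdot Z)]
=\tfrac12(1+b_A\cdot a_A)\,\mathbb E\big[(F(\xi)-F(\tilde\xi))(\xi-\tilde\xi)\big],
\tag{8}
$$

where $\tilde\xi$ is a conditionally independent copy of $\xi$ given $Y_A$.

Fix $Y_A$. Let $\pi_x$ be the density of the remaining channels when $\xi=x$. Under $\pi_x$, the function $f$ has mean $F(x)$ and some standard deviation $\tau(x)$, and we have shown that $\mathbb E\tau(\xi)^2\le u$. Integrate the identity

$$
F(x)-F(\tilde x)=(f-F(\tilde x))-(f-F(x))
$$

against $\sqrt{\pi_x\pi_{\tilde x}}$, whose total mass is at least $e^{-S(x-\tilde x)^2/8}$. Cauchy–Schwarz gives

$$
|F(x)-F(\tilde x)|\le e^{S(x-\tilde x)^2/8}\,\big(\tau(x)+\tau(\tilde x)\big).
$$

Use this in (8) on the event $|\xi-\tilde\xi|\le L$. On the complement, use Cauchy–Schwarz with $\mathbb EF^2\le1$ and $\mathbb E(\xi-\tilde\xi)^4\le16\,\mathbb E\xi^4$. The lemma follows with

$$
\kappa(u)=(1+S)\Big[\sqrt u+\inf_{L>0}\Big(Le^{SL^2/8}\sqrt u+4\sqrt{\mathbb E\xi^4}/L\Big)\Big].\qquad∎
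$$

### D. Upper bound on stable retrieval

We prove $\bar m_{\rm st}\le\sqrt{q(s_\circ)}$. This is trivial if $s_\infty=\infty$, so assume $s_\infty<\infty$ and fix a circuit.

**Reduction to independent channels.** Since $0\preceq Q\preceq C$, the span of $\phi_1,\dots,\phi_T$ in $L^2$ has an orthonormal basis $e_1,\dots,e_d$ with

$$
\mathbb E\,e_je'_k=(1-p_j)\delta_{jk},\qquad 0\le p_j\le1 .
$$

Take $\sigma$, $Z$ and $\ell$ from the proof of Proposition 2 with $t=T$, and put $k_j=\mathbb Ee_j\ell$. For each $K=(j_1,\dots,j_n)\in\{1,\dots,d\}^n$, introduce a channel $Y_K$ as in Sec. IV C, with

$$
a_K=\frac{k_{j_1}\cdots k_{j_n}}{\sqrt{n!\,\alpha}},\qquad 1-p_K=\prod_{l=1}^n(1-p_{j_l}).
$$

We can realize the fields of both trials as

$$
y_t=\sqrt{n!\,\alpha}\sum_K\Big(\prod_{l=1}^n\mathbb E\phi_te_{j_l}\Big)Y_K ,
$$

and likewise for $y_t'$. Indeed, the signal coefficients agree with (7), and the noise covariances within and between trials are $n!\,\alpha C_{tu}^n$ and $n!\,\alpha Q_{tu}^n$. By Bessel's inequality,

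$$
\sum_Ka_K^2=\frac{(\sum_jk_j^2)^n}{n!\,\alpha}\le\Psi_\gamma(\sigma)\le s_\infty .
$$

For $n=1$ we also have $\sqrt\sigma Z=\sum_ja_jZ_j$, because both sides lie in the span of the $\eta_t$ and have covariance $\mu_t$ with $\eta_t$.

Add the cue as a channel with $a=\sqrt\gamma$ and $p=1$. Add the coordinates of $\omega$ as channels with $a=0$ and $p\in\{0,1\}$. Every variable computed by the neuron is now a function of these channels. Lemma 3 applies with $S=s_\infty+\gamma$, so $\kappa$ is the same for all circuits.

**The shared signal must sustain itself.** For $0<\theta<1$, define

$$
w(\theta)=\sum_{j:\,p_j\le\theta}k_j^2,\qquad s(\theta)=\frac{w(\theta)^n}{n!\,\alpha}\le s_\infty .
$$

The set $A$ of channels with private fraction at most $\theta$ excludes the cue. Its total SNR $s_A$ is at most $s(\theta)$, since $p_K\le\theta$ forces every $p_{j_l}\le\theta$. Moreover, $\mathbb E[\ell\mid Y_A]$ has the law of $f_{s_A,0}$. For $n=1$ this holds because the noises outside $A$ drop out of the conditional expectation.

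Let $\theta'<\theta$. If $w(\theta')>0$, take

$$
f=w(\theta')^{-1/2}\sum_{j:\,p_j\le\theta'}k_je_j .
$$

Then $\mathbb Ef^2=1$, $D(f)\le\theta'$ and $\mathbb Ef\ell=\sqrt{w(\theta')}$. Apply Lemma 3 with $b$ chosen so that $\xi-b\cdot Z=\ell$. Since $\mathbb Eg\ell\le(\mathbb Ef_{s_A,0}^2)^{1/2}$, we obtain

$$
\big(n!\,\alpha\,s(\theta')\big)^{1/2n}\le\big(n!\,\alpha\,\Psi_0(s(\theta))\big)^{1/2n}+\kappa(\theta'/\theta).
\tag{9}
$$

This also holds when $w(\theta')=0$. The map in (9) is the cue-free map $\Psi_0$, although the circuit was free to use the cue at every step.

Let $\Sigma(\theta)$ be the supremum of $s(\theta)$ over all circuits, and let $\Sigma_0=\lim_{\theta\downarrow0}\Sigma(\theta)\le s_\infty$. Take suprema in (9), then let $\theta'\downarrow0$, and then let $\theta\downarrow0$. Continuity and monotonicity of $\Psi_0$ give $\Sigma_0\le\Psi_0(\Sigma_0)$. Therefore $\Sigma_0\le s_\circ$.

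**The readout.** Normalize $\mathbb Er^2=1$, so that $D(r)=V$. Lemma 3 with $b=0$ gives

$$
\bar m\le\sqrt{q(\Sigma(\theta))}+\kappa(V/\theta).
$$

Letting $V\downarrow0$ and then $\theta\downarrow0$ proves $\bar m_{\rm st}\le\sqrt{q(s_\circ)}$. ∎

### E. From transient to stable retrieval

We prove (b), which also completes (a). If $s_\circ=0$, a constant readout attains the bound in (a). If $s_\circ=\infty$, the readout of Proposition 2 converges to $\xi$ in both trials. So assume $0<s_\circ<\infty$.

Since $\Psi_0(s_\infty)<\Psi_\gamma(s_\infty)=s_\infty$, we have $s_\circ<s_\infty$ and $\Psi_0(s)<s$ on $(s_\circ,s_\infty]$. Hence

$$
\Psi_0(s_\circ)=s_\circ,\qquad\Psi_0'(s_\circ)\le1 .
\tag{10}
$$

Run the circuit of Proposition 2 until its SNR exceeds $s_\circ$, and then drop the cue. From that time on, use $\phi_{t+1}=f_{s_t,0}(Y_t)$, where $s_t$ now denotes the SNR of the modified circuit. Then $s_{t+1}=\Psi_0(s_t)$, so $s_t\downarrow s_\circ$. The readout $r(t)=\mathbb E[\xi\mid Y_t]$ has normalized overlap tending to $\sqrt{q(s_\circ)}$.

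It remains to show that the trials merge. Let $\rho(t,t')=\mathbb EZ_tZ'_{t'}$ and $f=f_{s_\circ,0}$. By (5), and because $f_{s,0}(\sqrt s\,\xi+Z)$ is continuous in $s$ in $L^2$,

$$
\rho(t+1,t'+1)=H(\rho(t,t'))+o(1)\qquad(t,t'\to\infty).
$$

Here

$$
H(\rho)=\left(\frac{\mathbb Ef(\sqrt{s_\circ}\xi+Z)\,f(\sqrt{s_\circ}\xi+Z')}{\mathbb Ef^2}\right)^n,\qquad\mathbb EZZ'=\rho .
$$

A Hermite expansion given $\xi$ shows that $H(\rho)=\sum_k\lambda_k\rho^k$ with $\lambda_k\ge0$ and $\sum_k\lambda_k=1$. The derivative formulas of Sec. III C, together with (10), give

$$
\sum_kk\lambda_k=n\,\frac{\mathbb E(f')^2}{\mathbb Ef^2}=\frac{s_\circ\Psi_0'(s_\circ)}{\Psi_0(s_\circ)}\le1 .
$$

Also $\lambda_0>0$, because $\mathbb E\xi f$ equals $\mathbb Ef^2/(1+s_\circ)$ for $n=1$ and $\mathbb Ef^2$ for $n\ge2$.

For $-1\le\rho<1$ and $k\ge2$ we have $1-\rho^k<k(1-\rho)$. If no $k\ge2$ has positive weight, then $\lambda_1<1$. In either case,

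$$
1-H(\rho)<1-\rho\qquad\text{on }[-1,1).
$$

Let $\Delta=\limsup_{t,t'\to\infty}(1-\rho(t,t'))$. The recursion implies $\Delta\le\max\{1-H(\rho):0\le1-\rho\le\Delta\}$. This forces $\Delta=0$, and so $\mathbb E(r(t)-r'(t'))^2\to0$. ∎

For binary patterns and $n=1$ the circuit is simple. In (3), the only nonzero response is $B_{t+1,t}=-s_{t+1}/(1+s_t)$. With $u=y/\alpha$ and $x(0)=u(0)=0$, the circuit is

$$
\begin{aligned}
x(t)&=\frac{s_t}{1+s_{t-1}}\,x(t-1)+\frac1\alpha J\phi(t),\qquad u(t)=x(t)-\phi(t),\\
\phi(t+1)&=(1+s_t)\tanh\big(u(t)+\sqrt\gamma\,c\big)-u(t),
\end{aligned}
\tag{11}
$$

with the cue term switched off at the time chosen above. Each neuron is a leaky integrator with self-inhibition and a non-monotonic output.

### F. Critical loads

*Proof of (c).* Let $\alpha>\alpha_n^*$. Then $\Psi_0(s)<s$ for all $s>0$, so it suffices to show $s_\infty<\infty$. For $n\ge2$, the map $\Psi_\gamma$ is bounded. For $n=1$, put $x=s+\gamma$. Then

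$$
(1+s)q(x)-s=[(1+x)q(x)-x]+\gamma(1-q(x))\le\alpha_1^*+\gamma(1-q(x)).
$$

Hence $\limsup_{s\to\infty}\Psi_\gamma(s)/s\le\alpha_1^*/\alpha<1$, and $s_\infty$ is finite.

Now let $\alpha<\alpha_n^*$, and choose $\bar s>0$ with $\Psi_0(\bar s)>\bar s$. As $\gamma\to\infty$, the map $\Psi_\gamma$ increases, uniformly on $[0,\bar s]$, to $(1+s)/\alpha$ for $n=1$ and to $1/(n!\,\alpha)$ for $n\ge2$. This limit is affine and exceeds $s$ at both endpoints. For large $\gamma$, therefore, $\Psi_\gamma$ has no fixed point in $[0,\bar s]$, which gives $s_\circ\ge\bar s$. ∎

**Binary patterns.** Here

$$
1-q(s)=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt sZ)\le e^{-s/2}\min\big(1,\sqrt{\pi/(2s)}\big).
$$

Taking $s=11$ in (1) proves $\alpha_1^*>1.07$. Numerical evaluation of (1) gives:

| $n$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\alpha_n^*$ | 1.0725 | 0.155 | 0.038 | 0.0082 |

For $n=1$ and $\gamma\ge6$, the stable overlap jumps at $\alpha_1^*$ while the transient overlap is continuous there. Indeed, (6) and $\operatorname{Var}(\xi\mid c,Y)\le1$ give

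$$
\alpha(\Psi_\gamma-s\Psi_\gamma')\ge1-(1+s)(1+s^2)\,(1-q(s+\gamma))\ge1-(1+s)^3e^{-(s+6)/2}>0 .
$$

So $\alpha\Psi_\gamma(s)/s$ decreases strictly from $\infty$ to $1$, and $s_\infty$ and $\bar m_{\rm tr}$ are continuous for $\alpha>1$. This ratio exceeds $\alpha\Psi_0(s)/s$, so $s_\infty$ lies beyond the maximizer in (1) whenever $\alpha\le\alpha_1^*$. Hence $\bar m_{\rm st}$ stays bounded away from zero up to $\alpha_1^*$ and vanishes beyond it. Numerically, it drops from about $0.9993$.

**Gaussian patterns.** Here $q(s)=s/(1+s)$, so $\Psi_0\equiv0$ for $n=1$ and $\alpha_1^*=0$. Pairwise weights support transient retrieval of Gaussian patterns at every load, and stable retrieval at no positive load.

## V. Discussion

### A. Prior work on capacity

The classical capacity results concern a specified dynamics or energy. They include the replica prediction [2], rigorous bounds on capacity and retrieval error [14,15], and the gains from non-monotonic neurons [5]. Meilijson and Ruppin [6] optimized history-dependent neurons over two iterations and found a slanted sigmoid, a precursor of the output function in (11). The memory term in (11) is of the kind that appears in Mézard's message-passing equations for the Hopfield model [16]. We know of no earlier sharp threshold for cue-independent retrieval over a whole class of neuron models.

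A value near $1.07$ has appeared before, in replica-symmetric calculations for unlearning and dreaming couplings [11,12]. Its excess over one has been attributed to the replica-symmetric approximation. Stojnic [17] recently recovered the estimate and observed retrieval above load one in simulations, leaving open whether this is a finite-size effect. Our theorem shows that stable retrieval above load one does exist as $N\to\infty$. It also shows that no circuit using those couplings can pass $\alpha_1^*$. We do not prove that the dreaming dynamics itself attains its predicted value.

### B. Prior work on methods

Proposition 2 follows the approach of Celentano, Montanari and Wu [8] and of Montanari and Wu [9]. Its closest relative for $n=1$ is the optimality theorem of Dudeja, Liu and Ma [10] for rotationally invariant noise. For $n\ge2$, the map $\Psi_0$ is the state evolution of spiked tensor estimation, and $\alpha_n^*$ corresponds to its known spinodal [18]. Equations (3) and (4) are DMFT equations of the type derived by physical methods in [4,19].

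Lemma 3 is a quantitative statement in the spirit of the common-information theorems of Gács and Körner and of Witsenhausen [20]. The merging argument in Sec. IV E follows Bolthausen [21]. The new step is inequality (9), which makes the cue-free recursion a constraint on every circuit with a reproducible output.

### C. Outlook

The theorem concerns times that do not grow with $N$. Part (b) gives convergence in the mean-field limit, and does not assert an exact fixed point at finite $N$. We have not treated dense weights with self-interactions, or decoders that inspect individual synapses. Extending the upper bound to times polynomial in $N$ is the natural next problem.

The theorem allows states that persist above $\alpha_n^*$, such as remnant-overlap states [2,4] or states trapped by fast plasticity [7]. For the models covered here, it says that such states must vary from trial to trial by a finite amount. This suggests an experimental test to accompany the overlap measurements proposed in [4]. One can cue the same memory twice with independent corruptions and measure whether the two population states approach each other.

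## Appendix A: Proof of Proposition 1 for pairwise weights

We begin with a reduction used for all $n$. Let $\|J\|$ be the supremum of $|J(u_1,\dots,u_n)|$ over $|u_l|\le1$. It is $O(1)$ with high probability. This is standard for $n=1$ and is proved in Appendix B for $n\ge2$. A trajectory satisfying (2) up to errors $\epsilon$ in $|\cdot|$ is therefore within $O(\epsilon)$ of the exact trajectory.

Add $\epsilon$ times a fresh Gaussian coordinate to each $F_t$. This makes $C$ nonsingular and changes the trajectory by $O(\epsilon)$. The single-site process is continuous as $\epsilon\to0$, by induction and dominated convergence. We may thus assume that $C$ is nonsingular.

For $n=1$, write $J=\xi\xi^{\mathsf T}/N+XX^{\mathsf T}$, where $X_{i\mu}=\xi_i^\mu/\sqrt N$ for $\mu\ge2$. We use the following special case of the state evolution theorem for rectangular matrices of Wang, Zhong and Fan [22].

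> Let the side information $\chi_i$ be i.i.d., subgaussian and independent of $X$, and let the $g_t$ be Lipschitz. Consider
> $$\phi(t)=g_t(\chi,\eta(1),\dots,\eta(t-1)),\quad w(t)=X^{\mathsf T}\phi(t)-\sum_{u<t}B_{tu}w(u),\quad\eta(t)=Xw(t)-\alpha\phi(t).$$
> Define recursively $C_{tu}=\mathbb Eg_tg_u$ and $B_{tu}=\mathbb E[\partial g_t/\partial\eta_u]$, where $(\eta_t)\sim\mathcal N(0,\alpha C)$ is independent of $\chi$. If $C$ is nonsingular, the empirical law of $(\chi_i,\eta_i(1),\dots,\eta_i(T))$ converges in Wasserstein-2 to this law.

Take $\chi=(\xi,c,\omega)$, and let $g_t$ be the single-site output with $y_u=\mu_u\xi+\eta_u$. Then

$$
XX^{\mathsf T}\phi(t)=\eta(t)+\alpha\phi(t)+\sum_{u<t}B_{tu}\big(\eta(u)+\alpha\phi(u)\big),
$$

and $\langle\xi,\phi(t)\rangle\to\mu_t+\sum_{u<t}B_{tu}\mu_u$. So $J\phi(t)$ equals the field in (3) up to $o(1)$. The iteration is an approximate solution of (2), which proves the proposition for $n=1$. ∎

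## Appendix B: Proof of Proposition 1 for dense weights

Let $n\ge2$. We write $X\prec Y$ if, for all $a,K>0$, we have $\mathbb P(X>N^aY)\le N^{-K}$ for large $N$.

### 1. Norm bounds

Let $A$ be the contribution of pattern $\mu$ to $J$. Its *Gaussian counterpart* is the symmetric Gaussian tensor with the same mean and covariance. The entries of the counterpart on different sets of distinct indices are independent, with variance $N^{-2n}$.

Inclusion–exclusion over partitions $\pi$ of $\{0,\dots,n\}$ gives

$$
\langle u_0,A(u_1,\dots,u_n)\rangle=\sum_\pi c_\pi\prod_{\beta\in\pi}\Big(N^{-|\beta|}\sum_i(\xi_i^\mu)^{|\beta|}\prod_{l\in\beta}u_{l,i}\Big),
\tag{12}
$$

with constants $c_\pi$, equal to one for the partition into singletons. Suppose all $|u_l|\le1$. A block of size $b\ge2$ is $\prec N^{-b/2}$. A singleton is $\prec1$, and is $\prec N^{-1/2}$ if $u_l$ is independent of $A$. So if $k$ of the $n+1$ vectors are independent of $A$, then, uniformly in the others,

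$$
|\langle u_0,A(u_1,\dots,u_n)\rangle|\prec N^{-k/2}.
\tag{13}
$$

The Gaussian counterpart also obeys (13). Its standard deviation at fixed vectors is $O(N^{-(n+1)/2})$, and a supremum over a net costs a factor $\sqrt N$. For the target pattern, (12) gives $A[\phi]=\langle\xi,\phi\rangle^n\xi+o(1)$.

Now fix the vectors, and let $X_\mu$ be $N^{(n+1)/2}$ times (12), or its Gaussian counterpart. The $X_\mu$ are independent and centered. By Hölder's inequality, $\|X_\mu\|_{L^k}\le Ck^{(n+1)/2}$ for all $k\ge1$. Such variables satisfy [23]

$$
\mathbb P\Big(\Big|\sum_{\mu\le P}X_\mu\Big|>x\Big)\le2\exp\big(-c\min\{x^2/P,\ x^{2/(n+1)}\}\big).
$$

Take $x=LN^{(n+1)/2}$ with $L$ large, and take a union bound over a net of size $e^{O(N)}$. This shows that $\|J\|=O(1)$ with probability at least $1-e^{-N}$. The same holds when any fixed set of terms is omitted or replaced by Gaussian counterparts.

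### 2. Gaussian weights

We use the conditioning method of [21], which was applied to tensors in [24]. First replace the non-target part of $J$ by $\sqrt{n!\,\alpha/N^n}\,G$, where $G$ is the symmetrization of a tensor with i.i.d. $\mathcal N(0,n+1)$ entries. Entries with distinct indices then have the correct variance, up to a factor $1+o(1)$. With $v_t=\phi(t)/\sqrt N$, this tensor produces the field $\sqrt{n!\,\alpha}\,G(\cdot,v_t^{\otimes n})$.

Let $\mathsf e_1,\mathsf e_2,\dots$ be the Euclidean Gram–Schmidt basis of $v_1,v_2,\dots$. At step $d$, reveal the vectors $G(\cdot,\mathsf e_K)$ for $K\in\{1,\dots,d\}^n$. The vector $\mathsf e_d$ is determined by the earlier steps. By rotation invariance, in an orthonormal basis extending $\mathsf e_1,\dots,\mathsf e_d$, the entries of $G$ with at least two indices $\ge d$ are independent of those steps.

For $K$ containing $d$, the vector $G(\cdot,\mathsf e_K)$ therefore agrees, orthogonally to $\mathsf e_1,\dots,\mathsf e_d$, with a fresh Gaussian vector $\Gamma(\mathsf e_K)$. Extend $\Gamma$ multilinearly. Its $N$ rows are i.i.d., and $\mathbb E\,\Gamma_i(v^{\otimes n})\Gamma_i(\tilde v^{\otimes n})=(v\cdot\tilde v)^n$ for $v,\tilde v$ with fixed coordinates in this basis.

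Consider an entry $G(\mathsf e_{j_0},\dots,\mathsf e_{j_n})$. If its largest index is repeated, it is $O(1)$ in probability. Otherwise it equals the inner product of the basis vector of largest index with $\Gamma$ of the other $n$ vectors. Every other product $\mathsf e_{j_l}\cdot\Gamma(\text{others})$ is $O(1)$, because that $\Gamma$ is drawn after $\mathsf e_{j_l}$ is determined. Hence, with an error of Euclidean norm $O(1)$,

$$
G(\cdot,v_t^{\otimes n})\approx\Gamma(v_t^{\otimes n})+n\sum_{k\le t}\big(v_t\cdot\Gamma(\mathsf e_k,v_t^{\otimes(n-1)})\big)\mathsf e_k .
$$

Set $\eta(t)=\sqrt{n!\,\alpha}\,\Gamma(v_t^{\otimes n})$. Inductively, $\phi(t)$ is within $o(1)$ of a fixed Lipschitz function of i.i.d. rows. The law of large numbers and Gaussian integration by parts give

$$
N^{-1/2}\,v_t\cdot\Gamma(\mathsf e_k,v_t^{\otimes(n-1)})=\sqrt{n!\,\alpha}\sum_{u<t}B_{tu}C_{tu}^{n-1}\,(\mathsf e_k\cdot v_u)+o(1).
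$$

Summing over $k$ and adding the target term yields (4), which continues the induction.

Next remove the entries with repeated indices. By inclusion–exclusion, their contribution is a sum of lower-order i.i.d. Gaussian tensors applied to entrywise products of the arguments. Before scaling, each has Euclidean operator norm $O(\sqrt N)$. Each nontrivial block contains a copy of $\phi(t)$. The field therefore changes by $O(|\phi(t)|_\infty/\sqrt N)$ in $|\cdot|$, where $|\cdot|_\infty$ is the largest absolute entry. This is $o(1)$ by the Wasserstein-2 convergence just proved. So Proposition 1 holds when all non-target patterns are replaced by their Gaussian counterparts.

### 3. Replacing one pattern at a time

We finish with Lindeberg's method. Let $\Phi=N^{-1}\sum_i\psi(\xi_i,c_i,\omega_i,h_i(1),\dots,h_i(T))$, where $\psi$ has bounded second and third derivatives. Let $J_0$ be a hybrid of pattern and Gaussian terms with one non-target term omitted. Let $A$ be either version of that term.

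Write $h,\phi$ for the trajectory under $J_0$, stacked over time, and $h+\Delta,\ \phi+\delta\phi$ for the trajectory under $J_0+A$. Put $\epsilon=N^{-n/2}$. Since $\phi$ is independent of $A$, induction in time and (13) give $|\Delta|,|\delta\phi|\prec\epsilon$.

The derivative $\mathcal L$ of the map $h\mapsto J_0[F(h)]$ is strictly triangular in time. So $R=(I-\mathcal L)^{-1}$ has norm $\prec1$, and it is independent of $A$. We have

$$
\Delta=R\big(A[\phi+\delta\phi]+\mathcal N(\Delta)\big),
\tag{14}
$$

where $\mathcal N$ is the Taylor remainder. It satisfies $|\mathcal N(\Delta)|\prec|\Delta|_\infty|\Delta|\prec\sqrt N\epsilon^2$.

Let $\Delta_1=RA[\phi]$, which is linear in $A$. Applying (13) with $k=n+1$ to each row of $R$ gives $|\Delta_1|_\infty\prec\epsilon$. Also by (13), $|A[\phi+\delta\phi]-A[\phi]|\prec\sqrt N\epsilon^2$. Therefore

$$
|\Delta-\Delta_1|\prec\sqrt N\epsilon^2,\qquad|\Delta|_\infty\prec\epsilon+N\epsilon^2\le2\epsilon ,
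\tag{15}
$$

where the last step uses $n\ge2$.

Expand the change in $\Phi$ to second order, and substitute (14) in its linear term. With $\lambda=R^{\mathsf T}\nabla\psi$, which is independent of $A$, the change is

$$
\langle\lambda,A[\phi+\delta\phi]\rangle+\langle\lambda,\mathcal N(\Delta)\rangle+\tfrac12\langle\Delta,\nabla^2\psi\,\Delta\rangle,
$$

up to an error $\prec\epsilon^3$. By (15), the last two terms equal a quadratic form in $\Delta_1$ up to an error $\prec\sqrt N\epsilon^3$. By (13), the first term equals

$$
\langle\lambda,A[\phi]\rangle+n\langle\delta\phi,A(\lambda,\phi,\dots,\phi)\rangle
$$

up to the same error. Since $|A(\lambda,\phi,\dots,\phi)|\prec\epsilon$, replacing $\delta\phi$ by its linearization in $\Delta_1$ costs no more.

The change in $\Phi$ is thus a term linear in $A$ of size $\prec\epsilon$, plus a term quadratic in $A$ of size $\prec\epsilon^2$, plus an error $\prec\sqrt N\epsilon^3$. The coefficients are independent of $A$. The same is then true of $\Theta(\Phi)$, for any smooth $\Theta$ with bounded derivatives. All quantities have polynomially bounded moments, so the exceptional events are negligible in expectation.

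The two versions of $A$ have the same first two moments. Each replacement therefore changes $\mathbb E\Theta(\Phi)$ by at most $N^{1/2+o(1)}\epsilon^3$, uniformly over the hybrids. All $P-1$ replacements change it by at most $N^{(1-n)/2+o(1)}\to0$. Hence $\Phi$ has the same limit in probability as for Gaussian weights. Taking for $\psi$ the smooth compactly supported functions and the squared norm gives Wasserstein-2 convergence. ∎

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] D. J. Amit, H. Gutfreund and H. Sompolinsky, Ann. Phys. **173**, 30 (1987).

[3] D. Krotov and J. J. Hopfield, *Dense associative memory for pattern recognition*, NeurIPS (2016).

[4] D. G. Clark, *Transient dynamics of associative memory models*, arXiv:2506.05303.

[5] M. Morita, Neural Networks **6**, 115 (1993).

[6] I. Meilijson and E. Ruppin, *Optimal signalling in attractor neural networks*, Network **5**, 277 (1994).

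[7] M. Del Gaudio, F. Ghimenti and S. Ganguli, *Short-term plasticity recalls forgotten memories through a trampoline mechanism*, preprint (2025).

[8] M. Celentano, A. Montanari and Y. Wu, *The estimation error of general first order methods*, COLT (2020).

[9] A. Montanari and Y. Wu, *Statistically optimal first order algorithms: a proof via orthogonalization*, arXiv:2201.05101.

[10] R. Dudeja, S. Liu and J. Ma, *Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise*, arXiv:2405.18081.

[11] V. S. Dotsenko, N. D. Yarunin and E. A. Dorotheyev, J. Phys. A **24**, 2419 (1991).

[12] A. Fachechi, E. Agliari and A. Barra, Neural Networks **112**, 24 (2019).

[13] D. Guo, Y. Wu, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **57**, 2371 (2011).

[14] C. M. Newman, Neural Networks **1**, 223 (1988).

[15] D. Loukianova, Probab. Theory Relat. Fields **107**, 161 (1997).

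[16] M. Mézard, Phys. Rev. E **95**, 022117 (2017).

[17] M. Stojnic, *Capacity of dreaming Hopfield dynamics – an RDT view*, arXiv:2612.07754.

[18] T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala and L. Zdeborová, *Statistical and computational phase transitions in spiked tensor estimation*, ISIT (2017).

[19] Y. Sumikawa and Y. Kabashima, *Testing the role of diagonal interactions in high-order Hopfield models via dynamical mean-field theory*, arXiv:2604.03115.

[20] P. Gács and J. Körner, Probl. Control Inf. Theory **2**, 149 (1973); H. S. Witsenhausen, SIAM J. Appl. Math. **28**, 100 (1975).

[21] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[22] T. Wang, X. Zhong and Z. Fan, *Universality of approximate message passing algorithms and tensor networks*, arXiv:2206.13037.

[23] F. Götze, H. Sambale and A. Sinulis, *Concentration inequalities for polynomials in α-sub-exponential random variables*, Electron. J. Probab. **26** (2021).

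[24] A. El Alaoui, A. Montanari and M. Sellke, Ann. Probab. **49**, 2922 (2021).
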